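# Non-Redundant Submodular Groupings

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to choose $m$ possibly overlapping blocks from an $n$-element set so that no two convey the same information, as measured by the conditional gains $f(A_i|A_j)$ of a monotone submodular function. All blocks must be independent in one matroid, given by a linear representation. When a pair is scored by the larger of its two gains, we maximize the worst score within a factor $O(\min\{m,\log nm\})$ in deterministic polynomial time. When it is scored by the smaller gain, we achieve $O(\log nm)$ with polynomially many value queries. The time is then also polynomial if $m=O(\log n)$, or if the optimum is at least a $1/\log n$ fraction of the best block value. For $m\le n$, both ratios are optimal up to constants in the value oracle model. Every block can also retain a fraction $\alpha\le 1-1/e-\epsilon$ of a prescribed quality, at an extra cost of $n^{O(\alpha\log m)}$ that cannot be avoided in general. Behind these results is a structure theorem: a monotone submodular function either has $N$ sets that are pairwise $\delta$ apart in the larger gain, or is determined everywhere, up to $O(\delta\log nN)$, by its values on fewer than $N$ sets. For disjoint blocks, with $m$ part of the input, achieving any finite ratio is NP-hard.

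## 1. Introduction

Submodular functions (Fujishige, 2005) are a standard model of information in machine learning. They are used to select document summaries (Lin & Bilmes, 2011) and to divide training data among machines (Wei et al., 2015). Cotter et al. (2018) proposed using them to select several sets at once, called *blocks*, so that each block is informative and no block is redundant with another. In this paper, we study how well non-redundancy itself can be optimized.

Let $V$ be a ground set of size $n$. Throughout, $f:2^V\to\mathbb R_+$ is *normalized* ($f(\emptyset)=0$), *monotone* and *submodular* ($f(A)+f(B)\ge f(A\cup B)+f(A\cap B)$), and is accessed through a value oracle. The *conditional gain* $f(A|B)=f(A\cup B)-f(B)$ is the information in $A$ that $B$ lacks. We call $f(A)$ the *quality* of $A$.

Feasibility is described by a matroid $\mathcal M=(V,\mathcal I)$. It is *represented* if it is given by a matrix over a finite field or over $\mathbb Q$. Size limits, per-group quotas, forests in a graph and the absence of any constraint are all of this kind. Here a *grouping* is a list of $m\ge2$ blocks $A_1,\dots,A_m\in\mathcal I$, which may overlap and need not cover $V$. We write $H=\max_{A\in\mathcal I}f(A)$.

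Cotter et al. call two blocks redundant when one or both of their conditional gains are nearly zero. Their algorithms optimize surrogates for this notion, such as $f(A_i\cup A_j)$ and $|A_i\triangle A_j|$, and the surrogates can miss it completely. Their own motivating example shows this. Let $V=\{a,a',b,b'\}$, and let $f$ count distinct letters, ignoring primes. The blocks $\{a,b\}$ and $\{a',b'\}$ maximize the quality of each block, the value of the union, and the size and value of the symmetric difference. Yet both conditional gains are zero.

Section 1.1 states our objectives and results, and Section 2 reviews earlier work. Sections 3 and 4 develop the tools, Section 5 gives the algorithms, and Section 6 gives the lower bounds. Proofs are in the appendices.

### 1.1. Contributions and Objectives

The two readings of redundancy give two cross-block interactions:

$$d(A,B)=\max\{f(A|B),f(B|A)\},\qquad \nu(A,B)=\min\{f(A|B),f(B|A)\}.$$

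A large $d$ means that the blocks are not interchangeable. A large $\nu$ means that neither subsumes the other. In general, neither interaction is monotone or submodular in a block.

For $\phi\in\{d,\nu\}$, the *$\phi$-value* of a grouping is $\min_{i<j}\phi(A_i,A_j)$. Given a quality floor $q\in[0,H]$, our benchmark is

$$\mathrm{OPT}_\phi(q)=\max\Big\{\min_{i<j}\phi(A_i,A_j)\;:\;A_i\in\mathcal I,\ f(A_i)\ge q\text{ for all }i\in[m]\Big\}.\tag{1}$$

Our **first contribution** is a deterministic algorithm for Eq. (1) under a represented matroid (Theorem 2). Its guarantees hold for every block and every pair, and do not depend on curvature. For $q=0$ and $m\le n$, the results are as follows, where $D=\mathrm{OPT}_\nu(0)$.

| Interaction | Polynomial time | Polynomially many queries |
|---|---|---|
| $d$ | $\Theta(\min\{m,\log n\})$ | $\Theta(\min\{m,\log n\})$ |
| $\nu$ | $O(\log n+\min\{m,H/D\})$ | $\Theta(\log n)$ |

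For $q>0$, the same upper bounds hold with blocks of quality $\alpha q$, for any $\alpha\le1-1/e-\epsilon$. The cost grows by a factor $n^{O(\alpha\log m)}$.

Our **second contribution** is the structure theorem behind the algorithm (Theorem 1 and Corollary 1). Without constraints, it is an approximate min-max relation. The best separation of $N$ sets equals, within a factor $O(\log nN)$, the best error with which fewer than $N$ "containers" describe all of $f$.

Our **third contribution** is a set of lower bounds (Theorems 3 and 4). Besides those in the table, we show that the cost of quality is necessary. We also show that polynomial-time approximation for $d$ fails if the matroid is given only by an oracle, and that both problems are NP-hard to approximate for disjoint blocks.

### 1.2. Applications

**Ensembles on feature subsets:** If $f(A)$ is the entropy of the discrete features in $A$, then $f(A|B)$ is a conditional entropy. A large $\nu$-value says that each model sees information hidden from any one other model. Replacing features by near-duplicates earns almost no reward.

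**Multiple summaries:** If $f$ counts covered concepts, then a $\nu$-value of $D$ says that each summary covers at least $D$ concepts missing from any one other summary.

## 2. Previous Work

Cotter et al. (2018) add cross-block terms to the robust partitioning objective of Wei et al. (2015). For a minimum over pairs, they need monotone interactions, and their guarantee covers only a fraction of the pairs. They leave open how to combine robustness with non-monotone interactions. We do so for $d$ and $\nu$.

Iyer et al. (2021) study the pseudometric $f(A|B)+f(B|A)$, which lies between $d$ and $2d$. They compare it with the submodular Hamming metric $f(A\triangle B)$ of Gillenwater et al. (2015). The comparison degrades with curvature, and it gives nothing in the example above.

For an explicitly listed metric space, farthest-point insertion approximates max-min dispersion within a factor 2 (Ravi et al., 1994). For explicit asymmetric distances, Kumpulainen et al. (2024) achieve $O(m)$. Our space has exponentially many points. Work on such spaces has concentrated on Hamming distance, including average-distance objectives (Do et al., 2023; Gálvez et al., 2025). Recently, Goswami et al. (2026) gave a factor 6 for max-min diverse matroid bases, which corresponds to $f(A)=|A|$ and $q=H$.

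Several ingredients below are borrowed. Representative families come from parameterized algorithms (Lokshtanov et al., 2018). The path-or-antichain step of Lemma 3 follows Kumpulainen et al. (2024). Our oracle lower bounds use hidden structures in the manner of Goemans et al. (2009) and Jensen & Korte (1982). The term "container" comes from extremal combinatorics (Saxton & Thomason, 2015).

To our knowledge, the following are new: (i) curvature-free approximation guarantees for Eq. (1), already for $\nu$ with two blocks; (ii) matching lower bounds; and (iii) the structure theorem.

## 3. Approach

A family of sets is *$\delta$-separated* if $d\ge\delta$ for every pair in it. We search for a large separated family of independent sets. When the search fails, we show that the few sets it found lie close to *every* independent set, which bounds the optimum.

Oracle calls and arithmetic operations have unit cost. For approximation ratios we take $f$ to be integer valued, and allow polynomial dependence on $\log f(V)$. Integrality is used only to guess the scale $\delta$.

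### 3.1. Gains and Codes

The gain $f(A|B)$ is monotone submodular in $A$ and non-increasing in $B$. We repeatedly use the following standard facts:

$$f(A|C)\le f(A|B)+f(B|C),\tag{2}$$

$$d(A,B)=\nu(A,B)+|f(A)-f(B)|,\tag{3}$$

$$d(A\cup X,B\cup X)\le d(A,B)\le\max\{f(A),f(B)\}.\tag{4}$$

In particular, $d$ is a pseudometric. For an integer $N\ge2$, define

$$s_N=16\lceil\log_2N\rceil,\qquad \kappa_N=\min\{3N,\,600\ln 2n\},\qquad L_N=s_N+\kappa_N.$$

Thus $L_N=O(\min\{N,\log nN\})$. We need a form of the Gilbert–Varshamov bound.

**Lemma 1.** *In time $\mathrm{poly}(N)$ one can find $N$ subsets of $[s_N]$ such that $|S\setminus T|\ge s_N/8$ for any two distinct ones, in either order.*

*Proof.* In Appendix A. □

### 3.2. Block Constraints

Let $\mathcal C$ be a family of independent $j$-sets. A subfamily is *$k$-representative* if the following holds whenever $|Y|\le k$: if some $A\in\mathcal C$ is disjoint from $Y$ and has $A\cup Y\in\mathcal I$, then some member of the subfamily does too.

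We use three known results.

- For a represented matroid, a $k$-representative subfamily of size at most $\binom{j+k}{j}$ can be computed deterministically, in time polynomial in the input size and $2^{j+k}$ (Lokshtanov et al., 2018).
- The greedy algorithm attains half the maximum of a monotone submodular function over a matroid (Fisher et al., 1978).
- For fixed $\epsilon>0$, a fraction $1-1/e-\epsilon$ of that maximum is attainable in deterministic polynomial time (Buchbinder & Feldman, 2024).

## 4. Cross-block Interaction

Our source of non-redundant blocks is a large gain made up of small ones. Somewhere along its greedy ordering, such a set contains a stretch on which $f$ is almost modular, and a code can be placed there.

**Lemma 2.** *Let $\delta>0$ and $A\subseteq Q$, with $f(v|A)\le\theta$ for all $v\in Q$. In time $\mathrm{poly}(n,N)$ one can find $N$ sets between $A$ and $Q$ that have:*

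1. *pairwise $\nu\ge\delta$, if $f(Q|A)\ge16s_N\theta+600\,\delta\ln2n$;*
2. *pairwise $d\ge\delta$, if $f(Q|A)\ge16s_N\theta+\kappa_N\delta$.*

*Proof.* In Appendix A. □

### 4.1. From One Gain to Both

Sets that are far apart under $d$ may be nested, in which case $\nu=0$. The next lemma shows that polynomially many separated sets always contain $m$ that are non-redundant in both directions.

**Lemma 3.** *Let $\mathcal Z\subseteq\mathcal I$ be $\sigma$-separated, where $\sigma\ge2\delta>0$. In time $\mathrm{poly}(n,|\mathcal Z|)$ one can find $m$ members with pairwise $\nu\ge\delta$, provided that either:*

1. *$|\mathcal Z|\ge2m^2(n+1)^2$; or*
2. *some $m$ members have pairwise $\nu>\delta\min\{2m,2H/\sigma\}$.*

*Proof.* In Appendix A. □

## 5. Algorithms and Optimization

Algorithm 1 grows sets one element at a time and clusters them around *centers*. It stops growing at logarithmic size. It then tests whether the elements of small gain at some center have a large joint gain.

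---

**Algorithm 1.** Explore$(f,\mathcal M,N,\delta)$

1. Set $s=s_N$ and $\mathcal Z=\mathcal L_0=\{\emptyset\}$. The members of $\mathcal Z$ are the centers.
2. For $j=1,\dots,2s$:
   - Let $\mathcal C_j=\{A+v\in\mathcal I: A\in\mathcal L_{j-1},\ v\notin A\}$.
   - Assign each $C\in\mathcal C_j$ in turn to a center $Z$ with $d(C,Z)<\delta$. If there is none, make $C$ a new center. Return $\mathcal Z$ as soon as $|\mathcal Z|=N$.
   - For each center, compute a $(2s-j)$-representative subfamily of the members of $\mathcal C_j$ assigned to it. Let $\mathcal L_j$ be the union of these subfamilies.
3. For each center $Z$, let $W_Z=\{v\in V:f(v|Z)\le64\delta\}$, and greedily extend $Z$ to a maximal independent $Q\subseteq W_Z$. If $f(Q|Z)\ge(1024s+\kappa_N)\delta$, return the $N$ sets given by Lemma 2.
4. Return $\mathcal Z$ as a cover.

---

**Theorem 1.** *Let $\mathcal M$ be represented, $N\ge2$ and $\delta>0$. Algorithm 1 runs in deterministic time $\mathrm{poly}(n,N)$ and returns one of the following:*

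- *$N$ independent sets that are $\delta$-separated;*
- *fewer than $N$ independent sets such that every $B\in\mathcal I$ is within $d$-distance $18000L_N\delta$ of one of them.*

*Proof.* In Appendix B. □

The difficulty is that each clustering step may add $2\delta$ to the error. Following a set $B$ element by element would therefore give an error of order $|B|\delta$.

Instead, we follow a subset $K\subseteq B$ maximizing $f(K)-50\delta|K|$. This subset has logarithmic size, since otherwise it contains a code that the centers cannot cover. If $f(B|K)$ were large, then a small random sample from $B$ would contain elements of large gain at every nearby center. Following those elements would raise $f$ faster than the optimality of $K$ allows.

The theorem also yields a global description of $f$.

**Corollary 1.** *For any $N\ge2$ and $\delta>0$, in deterministic time $\mathrm{poly}(n,N)$ one can find either $N$ subsets of $V$ that are $\delta$-separated, or fewer than $N$ containers $W\subseteq V$ with the following property. Every $B\subseteq V$ lies in a container $W$ with $f(W)\le f(B)+\eta$, where $\eta=O(L_N\delta)$.*

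*Proof.* In Appendix B. □

In the second outcome, the least value of a container holding $B$ approximates $f(B)$ within $\eta$ for all $B$. Minimizing $f$ over any up-closed family also reduces, within $\eta$, to inspecting the containers.

Conversely, suppose such containers exist. Among any $N$ sets, two are served by the same container, and they satisfy $d\le\eta$. This proves the min-max relation of Section 1.1.

We now state the guarantee for groupings.

**Theorem 2.** *Fix $\epsilon>0$. Let $\mathcal M$ be represented, let $f$ be integer valued, and let $q\in[0,H]$ and $0\le\alpha\le1-1/e-\epsilon$. Put $T=n^{O(\alpha\log m)}\,\mathrm{poly}(n,m,\log f(V))$. One can deterministically find a grouping in which every block has quality at least $\alpha q$, with any one of the following guarantees:*

1. *$d$-value at least $\mathrm{OPT}_d(q)/O(\min\{m,\log nm\})$, in time $T$;*
2. *$\nu$-value at least $\mathrm{OPT}_\nu(q)/O(\log nm)$, with $T$ value queries but time possibly exponential in $m$;*
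3. *$\nu$-value at least $D/O(\log nm+\min\{m,H/D\})$, where $D=\mathrm{OPT}_\nu(q)$, in time $T$.*

*The hidden constants depend only on $\epsilon$.*

*Proof.* In Appendix C. □

The bound $T$ is polynomial for all $m$ when $\alpha=O(1/\log m)$, and for $\alpha=1-1/e-\epsilon$ when $m$ is fixed.

Part 1 extends to the four-term objective of Cotter et al. (2018, Eq. (2)), for our groupings, with block function $f$ and interaction $d$. That objective is a non-negative combination of the minimum and average quality and the minimum and average interaction. Each term is at most $H$, by Eq. (4).

Let $Q$ be a greedy solution. Then $m$ copies of $Q$ score at least $H/2$ on both quality terms. Taking $\lfloor m/2\rfloor$ copies and leaving the other blocks empty scores at least $H/4$ on average interaction. The best of these two groupings and the output of Part 1, with $q=\alpha=0$, is an $O(\min\{m,\log nm\})$-approximation.

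## 6. Lower Bounds

### 6.1. Overlapping Blocks

The following bounds need no complexity assumption.

**Theorem 3.** *The following hold for randomized algorithms and sufficiently large $n$.*

1. *Let $2\le m\le n$ and $q=0$, with no block constraint. For every algorithm making at most $2^{n^{1/5}}$ value queries, there is an instance with $\mathrm{OPT}_\nu\ge H/4>0$ on which its expected $\nu$-value is $O(\mathrm{OPT}_\nu/\log n)$ and its expected $d$-value is $O(\mathrm{OPT}_d/\min\{m,\log n\})$.*
2. *Let $m\le n^{1/4}$ and $4/\log_2m\le\alpha\le1$, with no block constraint. Suppose that, whenever $\mathrm{OPT}_\nu(q)>0$, an algorithm returns blocks of quality at least $\alpha q$ and positive $d$-value with probability at least $1/2$. Then it needs $n^{\Omega(\alpha\log m)}$ value queries.*
3. *Suppose the matroid is given only by an independence oracle. For infinitely many $m=n$, finding a grouping of positive $d$-value with probability at least $1/2$, when one exists, needs $m^{\Omega(\log\log m)}$ independence queries.*

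*Proof.* In Appendix D. □

### 6.2. Partitioning and Packing

**Theorem 4.** *Suppose that $m$ is part of the input and the blocks must be disjoint, or must partition $V$. For each $\phi\in\{d,\nu\}$, it is NP-hard to decide whether a positive $\phi$-value is attainable. This holds when blocks are limited to three elements and $f$ counts the classes of a given partition that a set meets.*

*Proof.* In Appendix D. □

### 6.3. Discussion

For overlapping blocks, a common represented matroid and $m\le n$, we have determined the best polynomial-time ratio for $d$ and the best polynomial-query ratio for $\nu$, up to constants. We have not optimized those constants or the degrees of the polynomials.

One gap remains. We do not know whether $O(\log n)$ is attainable for $\nu$ in polynomial time when $m$ and $H/D$ are both much larger than $\log n$. Our proof reduces this question to a selection problem on an explicit list of polynomial size. Block-specific functions and matroids are not treated here.

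## A. Proofs of the Lemmas

**Proof of Lemma 1.** Let $\ell=\lceil\log_2N\rceil$. By Hoeffding's inequality, a Hamming ball of radius $2\ell$ contains at most an $e^{-\ell}$ fraction of $\{0,1\}^{8\ell}$. A greedy scan therefore finds $N$ words at pairwise distance more than $2\ell$.

Append to each word its complement, and read the result as a subset of $[16\ell]$. For two such subsets, $|S\setminus T|$ equals the distance between the original words. □

**Proof of Lemma 2.** Write $s=s_N$. Starting from $A$, add the elements of $Q\setminus A$ one at a time, always choosing one of largest gain. The resulting gains are non-increasing, are at most $\theta$, and sum to $f(Q|A)$.

Let $\gamma_j=(15/16)^j\theta$ for $j\ge0$. The $j$th *run* consists of the elements whose gains lie in $(\gamma_{j+1},\gamma_j]$. Call this run $Y$ *long* if $|Y|\ge s$ and $\gamma_j|Y|\ge32\delta$.

Suppose that $Y$ is long, and let $P$ consist of $A$ and all elements preceding $Y$. For every $S\subseteq Y$,

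$$\tfrac{15}{16}\gamma_j|S|\le f(S|P)\le\gamma_j|S|.$$

The lower bound holds because $f(S|P)$ is at least the sum of the greedy gains of the elements of $S$. The upper bound holds because the greedy rule gives $f(v|P)\le\gamma_j$ for all $v\in Y$.

Choose $s$ disjoint groups of $\lfloor|Y|/s\rfloor$ elements in $Y$. Together they contain $y\ge|Y|/2$ elements. Lemma 1 gives $N$ unions of groups with pairwise $|S\setminus T|\ge y/8$. For any two of them,

$$f(P\cup S\mid P\cup T)\ge\tfrac{15}{16}\gamma_j|S\cup T|-\gamma_j|T|
=\gamma_j\Big(|S\setminus T|-\frac{|S\cup T|}{16}\Big)\ge\frac{\gamma_jy}{16}\ge\delta.$$

So a long run yields both conclusions.

Now suppose that no run is long. The runs with fewer than $s$ elements contribute at most $s\sum_j\gamma_j=16s\theta$. Every other run contributes less than $32\delta$, and has $\gamma_j<2\delta$ because $s\ge16$. Runs with $\gamma_j<\delta/n$ contribute less than $\delta$ in total, and at most $1+16\ln2n$ indices have $\gamma_j\in[\delta/n,2\delta)$. Hence

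$$f(Q|A)<16s\theta+(33+512\ln2n)\delta<16s\theta+600\,\delta\ln2n.$$

This proves Part 1, and also Part 2 unless $\kappa_N=3N$.

In that remaining case, the gains of size at least $2\delta$ sum to at most $16s\theta$. So the ordering ends with gains smaller than $2\delta$ that sum to at least $3N\delta$. Along this final segment we can mark $N$ prefixes whose consecutive values differ by an amount in $[\delta,3\delta)$. They are $\delta$-separated by Eq. (3). □

**Proof of Lemma 3.** For distinct $A,B\in\mathcal Z$, draw an arc $A\to B$ if $f(A|B)<\delta$. We seek $m$ vertices that span no arc.

An arc $A\to B$ forces $f(B|A)\ge\sigma$, so

$$f(B)-f(A)=f(B|A)-f(A|B)>\sigma/2\ge\delta.$$

The digraph is therefore acyclic, and its paths have at most $2H/\sigma$ arcs.

If some shortest path has $2m-2$ arcs, return its $m$ alternate vertices. They span no arc, since a forward arc would shorten the path and a backward arc would close a cycle. Otherwise, compute a maximum antichain of the reachability order by bipartite matching. If it has at least $m$ members, return $m$ of them.

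Suppose both attempts fail. By Eq. (2), whenever $B$ is reachable from $A$ we have

$$f(A|B)\le\delta\min\{2m,2H/\sigma\}.$$

The $m$ members in condition 2 would then form an antichain, so that condition fails.

Consider any chain $A_1,\dots,A_k$ of the reachability order, and put $U_j=A_1\cup\dots\cup A_j$. Every $v\in U_j$ satisfies $f(v|A_j)\le2m\delta$. Hence

$$f(U_j)-2mn\delta\le f(A_j)\le f(U_j).$$

The values $f(A_j)$ increase in steps larger than $\delta$, so at most $2mn+1$ indices share the same $U_j$. The nested sets $U_j$ take at most $n+1$ values, so $k\le2m(n+1)^2$. By Dilworth's theorem, at most $m-1$ chains cover $\mathcal Z$. Thus condition 1 fails as well. □

## B. Proof of the Structure Theorem

**Proof of Theorem 1.** Each $\mathcal L_j$ has at most $N4^s=\mathrm{poly}(N)$ members, which gives the running time. Any family returned in line 2 or 3 consists of independent sets and is $\delta$-separated. So assume that line 4 is reached, with fewer than $N$ centers.

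We first record two properties.

**(E)** *Suppose $A\in\mathcal L_j$ is disjoint from $X$, with $A\cup X\in\mathcal I$ and $j+|X|\le2s$. For every $x\in X$, some $A'\in\mathcal L_{j+1}$ is disjoint from $X-x$ and satisfies $A'\cup(X-x)\in\mathcal I$ and $d(A',A+x)\le2\delta$.*

Indeed, $A+x\in\mathcal C_{j+1}$, and the representative subfamily at its center supplies $A'$.

Starting from $\emptyset$, repeated use of (E) and Eq. (4) shows that each independent set of size at most $s$ is within $2s\delta$ of a member of some $\mathcal L_j$. It is therefore within $3s\delta$ of a center.

**(T)** *For every center $Z$ and every independent $S\subseteq W_Z$, we have $f(S|Z)\le(2176s+2\kappa_N)\delta$.*

By matroid augmentation, we can discard at most $|Z|\le2s$ elements of $S$ to obtain $S'$ with $Z\cup S'\in\mathcal I$. The greedy guarantee and the failed test in line 3 give $f(S'|Z)\le2(1024s+\kappa_N)\delta$. The discarded elements add at most $128s\delta$.

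Now fix $B\in\mathcal I$, and let $K\subseteq B$ maximize $f(K)-50\delta|K|$. Then

$$f(v|K)\le50\delta\quad(v\in B),\qquad f(v|K-v)\ge50\delta\quad(v\in K).\tag{5}$$

*Step 1: $|K|<s$.* By Eq. (5) and submodularity, $f(S|T)\ge50\delta|S\setminus T|$ for all $S,T\subseteq K$. If $|K|\ge s$, Lemma 1 gives $N$ subsets of $K$, each of size at most $s$, at pairwise distance at least $50s\delta/8>6s\delta$. Each is within $3s\delta$ of a center, so they require $N$ distinct centers. This is a contradiction.

Put $\Gamma=(2205s+2\kappa_N)\delta$. It now suffices to prove

$$f(B|K)<8\Gamma+50s\delta.\tag{6}$$

Indeed, $d(B,K)=f(B|K)$, so $B$ is then within $8\Gamma+53s\delta\le18000L_N\delta$ of a center. Suppose that Eq. (6) fails.

*Step 2: a small sample that works for all nearby centers.* Add the elements of $B\setminus K$ to $K$ in any order, and let $g_v$ be the gain of $v$. These weights lie in $[0,50\delta]$ and sum to $f(B|K)$. By submodularity, $\sum_{v\in S}g_v\le f(S|K)$ for all $S\subseteq B\setminus K$.

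Call a center $Z$ *low* if $f(Z|K)\le29s\delta$. For such a center, Eq. (2) and (T) bound the weight lying in $W_Z$ by

$$f(B\cap W_Z\mid K)\le f(B\cap W_Z\mid Z)+f(Z|K)\le\Gamma.$$

Draw $s$ elements of $B\setminus K$ without replacement, each with probability proportional to its weight. At least $8\Gamma$ weight remains before every draw. So, whatever the earlier draws were, the next lies in $W_Z$ with probability at most $1/8$.

The probability that at least $s/2$ draws lie in $W_Z$ is thus at most $2^s8^{-s/2}=2^{-s/2}<1/N$. A union bound gives an $s$-element set $X\subseteq B\setminus K$ such that

$$|X\cap W_Z|<s/2\quad\text{for every low center }Z.\tag{7}$$

*Step 3: following the sample.* The set $K\cup X$ is independent and has at most $2s$ elements. Starting from $\emptyset$, apply (E) to this set, consuming the elements of $K$ first. We obtain $A_0\in\mathcal L_{|K|}$, disjoint from $X$, with $A_0\cup X\in\mathcal I$ and $d(A_0,K)\le2s\delta$.

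We apply (E) another $s/2$ times, each time consuming one element of $X$. We claim that the resulting sets can be made to satisfy

$$f(A_i|K)\le(2s+52i)\delta,\qquad f(A_i)-f(K)\ge(61i-2s)\delta.\tag{8}$$

Both bounds hold for $i=0$. Suppose they hold for some $i<s/2$, and let $Z$ be the center of $A_i$. Then $f(Z|K)\le\delta+28s\delta$, so $Z$ is low. More than $s/2$ elements of $X$ are unused, so by Eq. (7) one of them, $x$, lies outside $W_Z$. Let $A_{i+1}$ be the set that (E) gives for $x$.

By Eqs. (2) and (5),

$$f(A_{i+1}|K)\le2\delta+f(A_i|K)+f(x|K)\le f(A_i|K)+52\delta.$$

Also $f(x|A_i)\ge f(x|Z)-f(A_i|Z)\ge63\delta$. Hence, by Eq. (3),

$$f(A_{i+1})\ge f(A_i+x)-2\delta\ge f(A_i)+61\delta.$$

This proves Eq. (8). At $i=s/2$ it gives

$$28.5\,s\delta\le f(A_i)-f(K)\le f(A_i|K)\le28\,s\delta,$$

a contradiction. □

**Proof of Corollary 1.** Run Algorithm 1 with all sets independent, and assume that it returns a cover. While some center $Z$ and element $v$ have $Z+v$ at distance at least $\delta$ from all centers, make $Z+v$ a center. If there are ever $N$ centers, return them.

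Otherwise, repeat line 3 for all centers, noting that now $Q=W_Z$. If it returns nothing, output the sets $W_Z$ as containers. Each satisfies $f(W_Z|Z)=O(L_N\delta)$.

Given $B$, choose a center $Z$ minimizing $\Phi(Z)=f(B|Z)+f(Z|B)$. By Theorem 1, $\Phi(Z)=O(L_N\delta)$.

For $v\in B$ we have $\Phi(Z+v)=\Phi(Z)-f(v|Z)$. Some center $Z'$ is within $\delta$ of $Z+v$, and so has $\Phi(Z')\le\Phi(Z+v)+2\delta$. Minimality of $Z$ now gives $f(v|Z)\le2\delta$. Hence $B\subseteq W_Z$, and

$$f(W_Z)-f(B)=f(W_Z|B)\le f(W_Z|Z)+f(Z|B)=O(L_N\delta).\qquad\square$$

## C. Proof of Theorem 2

The parameters depend on the interaction.

- For $\phi=d$, set $N=m$, $\kappa=\kappa_m$ and $L=\min\{m,\log_2 nm\}$.
- For $\phi=\nu$, set $N=2m^2(n+1)^2$, $\kappa=600\ln2n$ and $L=\log_2 nm$.

In both cases $L_N$ and $\kappa$ are $O(L)$. Let $\beta=1-1/e-\epsilon/2$ and $t=\lceil68\alpha s_m/\epsilon\rceil$.

*Building a list.* Fix $\delta>0$ and start with an empty list $\mathcal Y$. Process every $K\in\mathcal I$ with $|K|\le t$ as follows.

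**(a)** If $f(K)\ge\alpha q$, run Explore$(f(\cdot|K),\mathcal M/K,N,2\delta)$ and add $K$ to each returned set. Contraction preserves representability. Moreover, distances under $f(\cdot|K)$ equal distances under $f$ once $K$ is added.

If the result is a separated family, stop and return it when $\phi=d$, or return the result of Lemma 3 with $\sigma=2\delta$ when $\phi=\nu$. If the result is a cover, add its members to $\mathcal Y$.

**(b)** If $f(K)<\alpha q$, put $\theta=\alpha q/t$ and $W=\{v:f(v|K)\le\theta\}$. Among independent sets $Q$ with $K\subseteq Q\subseteq W$, find one attaining a fraction $\beta$ of the maximum of $f(Q|K)$. If $f(Q)<\alpha q$, skip $K$.

Otherwise, add elements of $Q$ to $K$ until the value first reaches $\alpha q$. The resulting set $A$ has $\alpha q\le f(A)\le\alpha q+\theta$. If $f(Q|A)\ge16s_m\theta+\kappa\delta$, stop and return the $m$ sets given by Lemma 2. If not, add $A$ to $\mathcal Y$.

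There are at most $(n+1)^t$ choices of $K$, so the total time is within $T$. Every set returned or listed is independent and has quality at least $\alpha q$. Any returned grouping has $\phi$-value at least $\delta$.

*The list covers all high-quality sets.* Suppose that nothing is returned. We claim that every $B\in\mathcal I$ with $b=f(B)\ge q$ is within $R=O(L\delta/\epsilon)$ of a member of $\mathcal Y$.

Let $K$ consist of the first $\min\{t,|B|\}$ elements in a greedy ordering of $B$. If $f(K)\ge\alpha q$, the claim follows from Theorem 1.

Otherwise $|K|=t$, and every $v\in B$ has $f(v|K)\le f(K)/t<\theta$. Thus $B\subseteq W$ in case (b), and

$$f(Q)\ge\beta b\ge\alpha q+\epsilon b/2.$$

It follows that $f(Q|A)\ge\epsilon b/2-\theta$. Since the test in (b) failed,

$$\epsilon b/2<17s_m\theta+\kappa\delta\le\epsilon b/4+\kappa\delta,$$

so $b<4\kappa\delta/\epsilon$. Finally, $f(A)\le\alpha q+\theta\le q\le b$. Eq. (4) gives $d(A,B)\le b$, which proves the claim.

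*Selecting from the list.* Let $D=\mathrm{OPT}_\phi(q)$, and first assume $D>0$. By Eq. (2), moving each block a distance of at most $r$ lowers the $\phi$-value by at most $2r$.

For Part 1, take a maximal $\delta$-separated subfamily of $\mathcal Y$. Each optimal block is within $R+\delta$ of it. If $D>2(R+\delta)$, the subfamily therefore has at least $m$ members.

For Part 2, query all members of $\mathcal Y$ and their pairwise unions, and then search exhaustively. This finds $\nu$-value at least $\delta$ if $D\ge2R+\delta$.

For Part 3, try every power of two $\sigma\in[2\delta,f(V)]$, applying Lemma 3 to a maximal $\sigma$-separated subfamily of $\mathcal Y$. Suppose that

$$D\ge C\delta\,(L+\min\{m,H/D\})$$

for a sufficiently large constant $C=C(\epsilon)$. Then $R\le D/8$, and some $\sigma$ that we try lies in $(D/16,D/8]$. For this $\sigma$, the subfamily has $m$ members with pairwise

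$$\nu\ge D-2(R+\sigma)\ge D/2>\delta\min\{2m,2H/\sigma\}.$$

So Lemma 3 succeeds.

In each part, we obtain value at least $\delta$ whenever $D/\delta$ exceeds a constant multiple of the claimed ratio. Since $D\ge1$, it suffices to try all powers of two $\delta$ between $1/(C'nm)$ and $f(V)$, for a large constant $C'$, and keep the best result.

If no run succeeds, then $D=0$. In that case, return $m$ copies of a $\beta$-approximate maximizer of $f$ over $\mathcal I$. Its quality is at least $\beta H\ge\alpha q$. □

## D. Proofs of the Lower Bounds

In Parts 1 and 2 of Theorem 3, we may assume that the algorithm queries its output blocks and their pairwise unions. This adds at most $m^2$ queries. The functions below are built from non-negative modular functions by sums and truncations, so they are monotone submodular. They can be scaled to be integer valued.

**Proof of Theorem 3, Part 1.** Let $\mathcal R$ be the set of powers of two in $[n^{1/4},n^{1/2}]$, and let $J=|\mathcal R|=\Theta(\log n)$. Assign the elements independently and uniformly to classes $P_1,\dots,P_p$, where $p=\lceil2n^{1/3}\rceil+2$. Define

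$$f_0(S)=\sum_{r\in\mathcal R}\min\Big\{1,\frac{|S|}r\Big\},\qquad
f_P(S)=\sum_{r\in\mathcal R}\min\Big\{1,\sum_{c=1}^p\min\Big\{\frac14,\frac{|S\cap P_c|}r\Big\}\Big\}.$$

With probability $1-o(1)$, every class has at least $\sqrt n$ elements. Then a union of three classes has value $3J/4$, and a union of four or more has value $H=J$. Since $\binom p3\ge n\ge m$, we get $\mathrm{OPT}_d\ge\mathrm{OPT}_\nu\ge J/4$ for $f_P$.

Under $f_0$, doubling the size of a set raises its value by at most 1, because the difference telescopes. So $\nu(A,B)\le1$ for all $A,B$. Among any $m$ sets, two have values within $J/(m-1)$. By Eq. (3), every grouping has $d$-value at most $1+J/(m-1)$ under $f_0$.

Clearly $f_P\le f_0$, with equality when $|S|\le n^{1/4}/4$. Equality also holds when no class contains more than a quarter of $S$, because then

$$\min\Big\{\frac14,\frac{|S\cap P_c|}r\Big\}\ge\frac{|S\cap P_c|}{\max\{|S|,r\}}.$$

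For a fixed $S$ with $|S|>n^{1/4}/4$ and for $p\ge256$, the two functions therefore differ with probability at most

$$p\,2^{|S|}p^{-|S|/4}\le p\,2^{-n^{1/4}/4}.$$

Take a union bound over the queries that the algorithm makes on $f_0$. Its runs on $f_0$ and $f_P$ coincide except with probability $o(1/n)$. By averaging, this remains true for some fixed partition with large classes. On that instance, the expected $\nu$-value is at most $1+o(1)$ and the expected $d$-value is at most $1+J/(m-1)+o(1)$. □

**Proof of Theorem 3, Part 2.** Let $t=\lceil\log_2m\rceil-1$ and $h=\lfloor\alpha t\rfloor-1$. Then $2^t<m$, $h\ge2$ and $h\ge\frac14\alpha\log_2m$.

Split $V$ into $t$ classes of size at least $\lfloor n/t\rfloor$, and let $c(S)$ count the classes that $S$ meets. Choose disjoint sets $B_1,\dots,B_m$ uniformly at random, each containing one element of every class. Define

$$f_0(S)=c(S)+\tfrac1h\min\{h,|S|\},$$

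$$f_B(S)=c(S)+\tfrac1h\min\Big\{h,\ \Big|S\setminus\bigcup_iB_i\Big|+\sum_i\min\{h-1,|S\cap B_i|\}\Big\}.$$

Take $q=t$. Then $f_B(B_i)\ge q$ and $f_B(B_i|B_j)=1/h$ for $i\ne j$, so $\mathrm{OPT}_\nu(q)>0$.

Under $f_0$, a set of quality at least $\alpha q$ meets at least $h$ classes, so its second term is saturated. Among $m>2^t$ such sets, two meet exactly the same classes, and these two have $d=0$. A successful run on $f_B$ must therefore query a set on which $f_B\ne f_0$.

Such a set has at least $h$ elements and is contained in some $B_i$. For a fixed set, this has probability at most $m\lfloor n/t\rfloor^{-h}$. A union bound along the run on $f_0$ shows that the algorithm needs at least

$$\frac{\lfloor n/t\rfloor^h}{2m}-m^2=n^{\Omega(\alpha\log m)}$$

queries. □

**Proof of Theorem 3, Part 3.** For large even $t$, let $V$ be the edge set of $K_t$, and let $f(S)$ count the vertices covered by $S$. Choose a perfect matching $B$ uniformly at random. Declare a set independent if it has at most $t/2$ edges and is not a perfect matching other than $B$. Distinct perfect matchings share at most $t/2-2$ edges, so this is a sparse paving matroid.

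Let $m=2^t-t$, and add loops of value zero until $n=m$. A grouping has positive $d$-value exactly when its blocks cover distinct vertex sets.

The vertex sets covered by independent sets are precisely the $m$ sets of size other than one. The only independent set covering all vertices is $B$. So a grouping of positive value exists, and every such grouping includes $B$.

An independence query tests at most one candidate for $B$. There are $(t-1)(t-3)\cdots1=m^{\Omega(\log\log m)}$ equally likely candidates, and success with probability $1/2$ requires testing a constant fraction of them. □

**Proof of Theorem 4.** It is NP-complete to decide whether $(a_1,\dots,a_t)$ is the degree sequence of a simple 3-uniform hypergraph (Deza et al., 2018). We may assume that $t\ge3$, that $a_u\le\binom{t-1}2$ for all $u$, and that $\sum_ua_u=3k$ for an integer $k$.

In both reductions, $V$ is divided into classes, and the *type* of a block is the set of classes it meets. The function $f$ is the size of the type. The $d$-value is positive exactly when the types are distinct. The $\nu$-value is positive exactly when no block's type is contained in another's.

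*The interaction $d$.* Give class $u\in[t]$ exactly $a_u+t$ elements, so that $n=t^2+3k$. Let $m=1+t+\binom t2+k$.

Any $m$ distinct types have total size at least $t^2+3k=n$. Equality holds only if they consist of all sets of size at most two together with $k$ triples. Disjointness forces equality, and forces class $u$ to occur in exactly $a_u+t$ types. The triples then have degrees $a_u$. Conversely, a hypergraph with these degrees yields a partition of $V$ with these types.

*The interaction $\nu$.* Add $p=3\binom t3+4$ new classes, setting $a_u=0$ for them. Let $\mathcal T$ consist of all triples that contain a new class. Give class $u$ exactly $a_u+\deg_{\mathcal T}(u)$ elements, and let $m=|\mathcal T|+k$, so that $n=3m$. A hypergraph with degrees $a_u$, together with $\mathcal T$, yields a partition of positive $\nu$-value.

Conversely, consider $m$ disjoint blocks of size at most three whose types are pairwise incomparable. Suppose that $j\ge1$ types have size at most two. Each of them lies in at least $p$ triples of $\mathcal T$, none of which can be a type. Each triple contains at most three of these $j$ types. Therefore

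$$m\le j+\binom t3+|\mathcal T|-\frac{jp}3<|\mathcal T|,$$

a contradiction.

So all types are triples. Since $n=3m$, each class occurs in as many types as it has elements. For the new classes, this forces every triple of $\mathcal T$ to be a type. The remaining $k$ triples lie in $[t]$ and have degrees $a_u$. □
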